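# A depth hierarchy theorem for nested particle islands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle islands were designed to parallelize sequential Monte Carlo, and their asymptotic variance suggests that they can at best match a single population. We show that each additional level of islands can bring a superpolynomial gain. We study archipelagos with $d$ levels, driven by bootstrap mutation and by arbitrary adaptive sequences of weight-proportional selections with variable sample sizes. For every $d$ there are finite-state Feynman–Kac models of horizon $n$ whose normalizing constant is estimated accurately by $d+1$ levels and $O(n)$ particles, while every $d$-level scheme needs $\exp(cn^{1/d})$ particles merely to avoid extinction.

This follows from a general law. We introduce a regularity condition indexed by a forest on the time steps; strong mixing implies it for the flat forest. For every known forest of height $k$, we determine the logarithm of the island size that $d$ levels need in the worst case, up to an additive $O(k+\log n)$. It is given by a pruning number of the forest. With $k$ levels, archipelagos are worst-case optimal among all black-box simulation algorithms, up to a factor $O(4^kn^2)$.

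## 1. Introduction

Sequential Monte Carlo (SMC) methods approximate Feynman–Kac measures by a population of weighted particles that is alternately mutated and resampled. In the island model of Vergé et al. [16] the population is split into islands, and resampling takes place on two levels: inside each island and among the islands. Del Moral, Moulines, Olsson and Vergé [5] developed this into a calculus. They call a weighted family of islands an *archipelago* and isolate three operations on it, namely mutation and selection on either level. They then prove a central limit theorem for arbitrary compositions of these operations, as the number and the size of the islands grow together.

In their variance formula for the double bootstrap algorithm, each term of the single-population variance is multiplied by a factor of at least one. Islands thus appear as a price paid for parallelism. Work on constrained interaction takes the same view and asks how little can be lost relative to one fully interacting population [10, 12, 15, 17]. This leaves a basic question about the calculus open. Is a single population really the most powerful algorithm that its operations can build? And if two levels can beat one, can three beat two?

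There are reasons to expect a gain. Splitting methods fail when the intermediate weights favour paths that do not matter in the end [1, 6]. SMC$^2$ [4] shields a static parameter from the resampling of the states by giving each parameter value its own filter. Nested SMC [14] and the space–time particle filter [2] use inner samplers as proposals in high dimension, and [14] allows any depth of nesting. Islands are used to preserve diversity when sampling from large models [18], and in evolutionary optimization migration can give exponential savings [11]. To our knowledge, however, it has not been proved that $d+1$ levels of selection can achieve something that no $d$-level scheme can. Recent lower bounds for guided sampling [7, 19] do not distinguish between numbers of levels.

The aim of this paper is to determine what each level is worth. The main difficulty is the lower bound, which must hold for every composition of the operations. We allow the scheme to know the model, to inspect the particles, and to decide adaptively where, when and how to resample.

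Our hard models contain nested *dead ends*. A particle that enters one keeps its weight for a while and is then killed. The top level of an archipelago then faces a dilemma. If it keeps the doomed particles, its total weight stays large, and we show that it is then worth no more than a batch of independent archipelagos with one level fewer. If it tries to discard them, unbiasedness limits its probability of success. Iterating this argument gives a bound that matches an explicit algorithm.

Our contributions are the following.

- Under a nested regularity condition of height $k$ with constant $\kappa$, a $k$-level archipelago has bounded relative variance with $(4\kappa)^kn$ particles (Theorem 3.1). No black-box algorithm can manage all such models with $o(\kappa^k)$ simulations (Theorem 3.5).
- For every nesting and every number $d$ of levels, we prove upper and lower bounds governed by the same pruning of a forest (Theorems 3.2 and 3.3, Corollary 3.4).
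- The hierarchy of depths is strict. For fixed $k$ and $\kappa$, the worst-case number of particles is $O(n)$ if $d\ge k$ and $\exp(\Theta(n^{1/d}))$ if $d<k$. Strict hierarchies also occur for typical heavy-tailed Galton–Watson nestings (Section 4).

The upper bounds require the nesting to be known. They combine the recursion of nested SMC [14] with a second-moment bound in the spirit of [3]. The lower bound concerns bootstrap mutation and the selections of Section 2.2; Remark 3.6 describes its scope. One step of its proof is a spine change of measure, as in [13]. The resulting picture resembles the depth hierarchy for Boolean circuits [9], although the proofs are unrelated.

Section 2 defines nested archipelagos and the regularity condition. Section 3 states the main results, Section 4 applies them to particular nestings, and Section 5 contains the proofs.

## 2. Preliminaries

### 2.1. Some notation

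Write $[\![s,t]\!]=\{s,\dots,t\}$ and fix a horizon $n$. Let $(X_p)_{p=0}^n$ be a Markov chain with a fixed starting point $x_0$ and transition kernels $M_0,\dots,M_{n-1}$. Let $g_1,\dots,g_n$ be bounded nonnegative potentials, and put $Q_ph=M_p(g_{p+1}h)$. Define
$$
\gamma_nh=Q_0\cdots Q_{n-1}h(x_0),\qquad Z=\gamma_n1,\qquad \eta_n=\gamma_n/Z,
$$
where we assume $Z>0$. The expected future weight of a particle at time $p$ is
$$
H_p=Q_p\cdots Q_{n-1}1,\qquad H_n=1 .
$$

### 2.2. Nested archipelagos and their operations

An *archipelago of depth* $0$ is a particle, that is, a state with a nonnegative weight. An archipelago of depth $j\ge1$ is a finite nonempty list of archipelagos of depth $j-1$, called its *members*. Its *units* are the archipelago itself, its members, their members, and so on. It has *width* $N$ if no unit has more than $N$ members.

The weight $\Omega(B)$ of a unit $B$ is the total weight of its particles. We write $cB$ for a copy of $B$ with all weights multiplied by $c$. Depth $1$ is ordinary SMC. Depth $2$ is the setting of [5], with each island weight shared among the particles of that island.

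**Mutation** number $p$ moves every particle, conditionally independently, from $x$ to $x'\sim M_{p-1}(x,\cdot)$ and multiplies its weight by $g_p(x')$. *Time* $p$ is the period between mutations $p$ and $p+1$.

**Selection** acts on one unit $B=(B_1,\dots,B_m)$ of positive weight. It replaces $B$ by a random list $(c_1B_{J_1},\dots,c_{m'}B_{J_{m'}})$ of rescaled copies of members of positive weight, with $m'\le N$ and $c_l>0$. We require three properties.

- **(S1)** Given the past, $\sum_{l:J_l=i}c_l$ has mean one for every $i$ with $\Omega(B_i)>0$.
- **(S2)** The weight of $B$ is unchanged.
- **(S3)** For each $l$, either $c_l\ge1$ or $c_l\Omega(B_{J_l})\ge\Omega(B)/N$.

Multinomial, residual, stratified and systematic resampling satisfy these conditions for any sample size $m'\le N$, each copy receiving the weight $\Omega(B)/m'$.

For the lower bound we also consider a further operation. **Pooling** a unit $B$ of positive weight replaces it by an archipelago of the same depth with at most $N$ particles in total. These are copies of particles of $B$, they share the weight $\Omega(B)$ equally, and they may be grouped in any way. The weight of each old particle must be preserved in conditional expectation. Pooling is allowed only where we say so.

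**Definition 2.1.** A *strategy* of depth $d$ and width $N$ starts from an archipelago of that depth and width, with total weight one and all particles at $x_0$. It performs the $n$ mutations, each preceded by an almost surely finite number of selections. The choice of each operation may depend on the model, on the whole history including the particle states, and on auxiliary randomness.

We denote by $\hat\gamma_n$ the final weighted empirical measure and put $\hat Z=\hat\gamma_n1$. With bootstrap mutation, the double bootstrap algorithm, its adaptive version in [5], and independent islands are all strategies of depth $2$.

### 2.3. Nestings and pruning

A *nesting* assigns to each $p\in[\![1,n]\!]$ a block $I_p=[\![p,\bar p]\!]\subset[\![1,n]\!]$, with $\bar p\ge p$, in such a way that any two blocks are nested or disjoint. The *parent* $\pi(p)$ is the largest $q<p$ with $p\in I_q$. If there is none, $p$ is a *root* and $\pi(p)=0$.

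A nesting is thus a forest on the time steps, listed in depth-first order, and $I_p$ is the subtree of $p$. Its *height* $k$ is its number of generations. Throughout, $\kappa\ge2$.

**(N)** For every $p\in[\![1,n]\!]$ there is a measurable function $\varphi_p\ge0$ such that, almost surely on $\{\prod_{q<p}g_q(X_q)>0\}$,
$$
H_{p-1}(X_{p-1})\ge\varphi_p(X_{\pi(p)}),\qquad g_p(X_p)H_p(X_p)\le\kappa\,\varphi_p(X_{\pi(p)}).
$$

In words, particles entering a block have comparable futures if they share their ancestor at the start of the enclosing block. The futures of other particles may differ by arbitrary factors.

**Example 2.2.** Take the flat nesting $I_p=\{p\}$, of height $1$. The strong mixing assumption of [5] gives $\sigma_-\mu\le M_p(x,\cdot)\le\sigma_+\mu$ for a probability measure $\mu$, together with $g_p\le w_+$ and $Q_p1\ge c_-$. Then (N) holds with $\varphi_p=c_-\inf H_p$ and $\kappa=\max\{2,w_+\sigma_+/(c_-\sigma_-)\}$.

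**Example 2.3.** Attach a discrete latent variable to each node of a forest, as in a model of pupils within classes within schools. Each variable is drawn given those of its ancestors, from a law whose nonzero probabilities are at least $1/\kappa$. Let $X_p$ list the variables of $p$ and its ancestors. Then $H_{p-1}(X_{p-1})$ is a function of $X_{\pi(p)}$, and (N) holds for *all* potentials, hence for all data.

**Definition 2.4.** For an integer $b\ge1$, the successive *$b$-prunings* of a nesting are
$$
F_0=[\![1,n]\!],\qquad F_j=\{p:|F_{j-1}\cap I_p|>b\}\quad(j\ge1).
$$
The *pruning number* $b_d$ is the least $b\ge1$ for which $F_d=\varnothing$.

Each round deletes all remaining subtrees with at most $b$ nodes. The set $F_j$ contains the ancestors of its elements, and it decreases with both $j$ and $b$.

## 3. Main results

### 3.1. Upper bounds

To *collapse* a unit is to apply multinomial selection with sample size one to it, then to its only member, and so on. One particle remains. It is drawn proportionally to its weight and carries the weight of the whole unit.

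In both algorithms below, units of zero weight are left alone and need not be simulated. All other units of a given depth follow the same deterministic schedule with independent randomness, so their mutations are simultaneous.

Fix $\varepsilon\in(0,1]$. Put $\varepsilon_p=\varepsilon|I_p|/n$ if $p$ is a root and $\varepsilon_p=|I_p|/|I_{\pi(p)}|$ otherwise. Let $m_p=\lceil e\kappa/\varepsilon_p\rceil$.

**Algorithm 1 (depth $k$).** Apply $\mathrm{Full}(p)$ to the archipelago for each root $p$ in turn. On a unit $B$, the procedure $\mathrm{Full}(p)$ is:

1. Apply multinomial selection to $B$ with sample size $m_p$.
2. Collapse each new member, and mutate.
3. For each child $c$ of $p$ in turn, apply $\mathrm{Full}(c)$ to every member.

**Theorem 3.1.** *Assume (N) for a nesting of height $k$. Algorithm 1 mutates at most $(4\kappa)^kn/\varepsilon$ particles of positive weight per time step. For bounded $h$, the estimator $\hat\gamma_nh$ is unbiased and*
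$$
\operatorname{Var}(\hat\gamma_nh)\le(e^\varepsilon-1)Z^2\|h\|_\infty^2 .
$$

When fewer than $k$ levels are available, each level takes charge of the subtrees deleted in one round of pruning.

**Algorithm 2 (depth $d$, width $N$, threshold $b$).** Apply $\mathrm{Pruned}_d(p)$ to the archipelago for each root $p$ in turn. On a unit $B$ of depth $j$, the procedure $\mathrm{Pruned}_j(p)$ is:

- If $p\in F_j$, collapse $B$ and mutate. Then apply $\mathrm{Pruned}_j(c)$ to $B$ for each child $c$ of $p$ in turn.
- If $p\notin F_j$, apply multinomial selection to $B$ with sample size $N$. Then apply $\mathrm{Pruned}_{j-1}(p)$ to every member.

**Theorem 3.2.** *Assume (N), and let $b,d\ge1$ and $\varepsilon\in(0,1]$. If $N\ge en\kappa^{b+1}/\varepsilon$, then Algorithm 2 satisfies $\mathbb E\hat Z=Z$ and*
$$
\mathbb E\big[(\hat Z/Z)^2\big]\le e^\varepsilon\kappa^{|F_d|}.
$$
*In particular, $\mathbb P(\hat Z>0)\ge e^{-\varepsilon}\kappa^{-|F_d|}$.*

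### 3.2. A lower bound for all strategies

Given a nesting and $\tau\in[0,1]$, the *dead-end model* has state space $[\![0,n]\!]$, starting point $x_0=0$, and
$$
M_{p-1}(x,\cdot)=
\begin{cases}
\kappa^{-1}\delta_x+(1-\kappa^{-1})\delta_{\bar p}, & x<p,\\
\delta_x, & x\ge p,
\end{cases}
\qquad
g_p(x)=
\begin{cases}
\tau, & x=p,\\
1, & x\ne p.
\end{cases}
$$
At step $p$ a free particle may enter a dead end. It then keeps its weight until the end of the block $I_p$, where it is penalized by $\tau$. The state $0$ means that no dead end has been entered.

This model satisfies (N), as we check in Section 5.3. For $\tau=0$ it is a rare-event problem with $Z=\kappa^{-n}$.

**Theorem 3.3.** *Consider the dead-end model for a nesting of height $k$. Let $b,d\ge1$ and $\varepsilon\in(0,1]$.*

*(i) If $N\le\varepsilon^2\kappa^{b+1-k}/(33n^2)$, then every strategy of depth $d$ and width $N$ satisfies*
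$$
\mathbb P\big(\hat\gamma_n(\{0\})>0\big)\le e^\varepsilon\kappa^{-|F_d|}.
$$

*(ii) If $N^2\le\varepsilon^3\kappa^{b-k}/(300n^4)$, the same bound holds when pooling is also allowed.*

For $\tau=0$ the left side is the survival probability $\mathbb P(\hat Z>0)$, so the factor $\kappa^{-|F_d|}$ matches Theorem 3.2. Zero potentials are not essential. For $\tau>0$ we have $\eta_n(\{0\})\ge1-\tau\kappa^n$, and the theorem bounds the probability that the archipelago gives this state any mass at all.

### 3.3. The value of $d$ levels

Fix a nesting and $\kappa$. Let $N_d$ be the least width such that, for every model satisfying (N), some strategy of depth $d$ and that width achieves
$$
\mathbb E\big[(\hat Z/Z-1)^2\big]\le1/3 .
$$

**Corollary 3.4.** *For every nesting of height $k$ and every $d\ge1$,*
$$
\frac{\kappa^{\,b_d-k}}{528\,n^2}\le N_d\le12\,n\,\kappa^{\,b_d+1}.
$$
*The upper bound is attained by one deterministic schedule for all models satisfying (N). The lower bound holds already for the dead-end model with $\tau=0$.*

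Thus $\log_\kappa N_d=b_d+O(k+\log n)$. An archipelago of depth $d$ and width $N$ has at most $N^d$ particles, so for fixed $d$ the logarithm of the required population has the same order as $\log N_d$.

We next compare archipelagos with unrestricted methods. A *black-box algorithm* holds states that it cannot inspect, initially only $x_0$. A call on a held state $x$ of time $p-1$ produces a new held state $x'\sim M_{p-1}(x,\cdot)$, using fresh randomness, and discloses $g_p(x')$. Calls may be made adaptively and in any order, so look-ahead and backtracking are allowed.

**Theorem 3.5.** *Fix a nesting of height $k$. Suppose that a black-box algorithm makes at most $T$ calls and, on every model satisfying (N), estimates $Z$ with relative error below $1/3$ with probability at least $2/3$. Then $T\ge\kappa^k/3$.*

Algorithm 1 is a black-box algorithm. With $\varepsilon=1/30$ it meets this requirement, by Chebyshev's inequality, using at most $30(4\kappa)^kn^2$ calls.

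**Remark 3.6.** Theorem 3.3 does not cover other proposal kernels, state-dependent auxiliary weights, or selection rules that violate (S1)–(S3). Some restriction is unavoidable, since twisting a model by the functions $H_p$ makes it trivial. For $\tau=0$ the theorem does cover auxiliary weights that depend only on the potentials along a particle's own ancestral line, because all living particles have the same such history.

The theorem also excludes the migration of unequally weighted particles between units. With free regrouping, two levels could imitate Algorithm 1.

**Remark 3.7.** There is no conflict with the central limit theorem of [5], in which both sample sizes tend to infinity at a fixed horizon. The gains above rely on selections of size one, which give each unit a single founder.

## 4. Applications

### 4.1. The hierarchy is strict

**Corollary 4.1.** *Let $d,t\ge1$ and $r\ge2$. Take the nesting formed by $t$ complete $r$-ary trees with $d+1$ generations, so that $n=t(1+r+\dots+r^d)$. Consider its dead-end model with $\kappa=2$ and $\tau=0$.*

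*(i) For $\varepsilon\in(0,1]$, a strategy of depth $d+1$ has relative variance at most $e^\varepsilon-1$ while mutating at most $8^{d+1}n/\varepsilon$ particles per step.*

*(ii) Every strategy of depth $d$ and width $N\le2^{r-d}/(33n^2)$ satisfies $\mathbb P(\hat Z>0)\le e\,2^{-t}$. With pooling, this holds for $N^2\le2^{r-d-1}/(300n^4)$.*

For example, take $t=10$. Then $r\sim(n/10)^{1/d}$, and $d$ levels die out with probability above $0.99$ unless their width is at least $2^{(1-o(1))r}$. The exponent $1/d$ cannot be increased for nestings of bounded height.

**Corollary 4.2.** *Fix $\kappa$ and $k>d$. As $n\to\infty$, the maximum of $\log N_d$ over nestings of height at most $k$ is $\Theta(n^{1/d})$.*

### 4.2. One family of models for all depths

**Corollary 4.3.** *Let $\kappa=2$, and let the nesting be the complete binary tree with $n=2^k-1$ nodes. For every fixed $d$, $\log N_d=\Theta(n^{1/d})$. With $\log_2(n+1)$ levels, $O(n^4)$ particles per step give relative variance below $1/3$.*

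### 4.3. Random nestings

The forest need not be designed. A recursive program in which each call makes a random number of subcalls generates a Galton–Watson nesting.

**Corollary 4.4.** *Let the nesting consist of $t$ independent Galton–Watson trees. Suppose that the offspring variable $\xi$ has mean less than one, and that $\mathbb P(\xi>x)\asymp x^{-\alpha}$ as $x\to\infty$ for some $\alpha>1$. Fix $\kappa$ and $d$. Then, in probability as $t\to\infty$,*
$$
\frac{\log\log N_d}{\log n}\longrightarrow\frac1{\alpha+\alpha^2+\dots+\alpha^d}.
$$
*With probability tending to one, Algorithm 1 with fixed $\varepsilon$ uses only $n^{O(1)}$ particles.*

## 5. Proofs

### 5.1. Proof of Theorem 3.1

The *value* of a unit at time $t$ is $Y=\sum\omega H_t(x)$, the sum running over its particles $(x,\omega)$. Mutations, and selections applied to the unit or inside it, preserve $Y$ in conditional expectation. The value of the whole archipelago starts at $Z$ and ends at $\hat Z$.

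Call a unit at time $p-1$ *aligned* if the time-$\pi(p)$ ancestors of its particles all have the same state. The ancestral line of each particle has a law that is absolutely continuous with respect to that of the chain, so (N) applies along it.

Consider an aligned unit with weight $\Omega$ and value $Y$. By (N) there is a number $\varphi$ such that its particles of positive weight satisfy $\varphi\le H_{p-1}\le\kappa\varphi$. The upper bound follows by integrating the second inequality in (N). After mutation these particles satisfy $g_pH_p\le\kappa\varphi$. Note that $\varphi\Omega\le Y$.

Now apply multinomial selection with sample size $m$. Let $Y'$ be the value of one new member, either immediately or after it has been collapsed and mutated. In both cases $Y'$ has conditional mean $Y/m$, and $0\le Y'\le\kappa\varphi\Omega/m\le\kappa Y/m$. Hence
$$
\mathbb E[Y'^2\mid\text{past}]\le\kappa Y^2/m^2 .\tag{5.1}
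$$
With $m=1$ this also covers collapsing and mutating the unit itself, including a unit of depth $0$.

In Algorithm 1, $\mathrm{Full}(p)$ is only applied to aligned units. This is trivial for roots, and otherwise follows from step 2 of $\mathrm{Full}(\pi(p))$.

We claim that $\mathrm{Full}(p)$ multiplies the conditional second moment of the value by at most $1+\varepsilon_p$. Assume this for the children $c$ of $p$, and note that $\sum_c\varepsilon_c\le1$. The final values $Y_1,\dots,Y_{m_p}$ of the members are conditionally independent, and their means sum to $Y$. By (5.1),
$$
\sum_{i=1}^{m_p}\mathbb E[Y_i^2\mid\text{past}]
\le\frac{\kappa Y^2}{m_p}\prod_c(1+\varepsilon_c)
\le\varepsilon_pY^2 .\tag{5.2}
$$
This proves the claim by induction from the leaves.

For bounded $h$, define $Y^h$ like $Y$, with $Q_t\cdots Q_{n-1}h$ in place of $H_t$. For the whole archipelago this is a martingale from $\gamma_nh$ to $\hat\gamma_nh$. For every unit, $|Y^h|\le\|h\|_\infty Y$. By (5.2), the increment of the martingale over the block of a root $p$ has conditional variance at most $\|h\|_\infty^2\varepsilon_pY^2$. With $p$ and $q$ ranging over the roots, whose $\varepsilon_p$ sum to $\varepsilon$, we obtain
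$$
\operatorname{Var}(\hat\gamma_nh)
\le\|h\|_\infty^2Z^2\sum_p\varepsilon_p\prod_{q<p}(1+\varepsilon_q)
\le\|h\|_\infty^2Z^2(e^\varepsilon-1).
$$

Finally, mutation $p$ involves at most $\prod_{q:\,p\in I_q}m_q$ particles of positive weight. This product has at most $k$ factors, and $m_q\le4\kappa/\varepsilon_q$. The corresponding product of the $\varepsilon_q$ telescopes to $\varepsilon|I_p|/n\ge\varepsilon/n$. $\square$

### 5.2. Proof of Theorem 3.2

Again, each procedure is applied only to aligned units and preserves their value in expectation. We show that $\mathrm{Pruned}_j(p)$ multiplies the conditional second moment of the value by at most
$$
\kappa^{|F_j\cap I_p|}\exp(\varepsilon|I_p|/n).\tag{5.3}
$$
The induction is on $j$ and, for fixed $j$, on $|I_p|$.

Suppose that $p\in F_j$, which is always the case for $j=0$. By (5.1), collapsing and mutating costs a factor $\kappa$. The blocks of the children partition $I_p\setminus\{p\}$, so multiplying their bounds gives (5.3).

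Suppose that $p\notin F_j$. Then $j\ge1$ and $|F_{j-1}\cap I_p|\le b$. By (5.1) and the induction hypothesis, the final value of each of the $N$ members has second moment at most $e\kappa^{b+1}Y^2/N^2$. These values are conditionally independent. The factor is therefore at most $1+e\kappa^{b+1}/N\le1+\varepsilon/n$, which proves (5.3).

Multiplying over the roots gives the second-moment bound. The last assertion follows from the Cauchy–Schwarz inequality. $\square$

### 5.3. Proof of Theorem 3.3

In the dead-end model, the possible states at time $t$ form the set $\mathsf X_t=\{0\}\cup\{\bar q:q\le t\}$. Since blocks are nested or disjoint,
$$
x\in\mathsf X_p\ \text{ and }\ x\ge p\quad\Longrightarrow\quad x\ge\bar p .\tag{5.4}
$$

We first verify (N). If $X_{\pi(p)}>\pi(p)$, then (5.4) gives $X_{\pi(p)}\ge p$, and hence $X_{p-1}=X_{\pi(p)}$. Otherwise $X_{p-1}<p$, because all blocks starting strictly between $\pi(p)$ and $p$ end before $p$. The function $H_{p-1}$ is constant on $\{x<p\}$. So $H_{p-1}(X_{p-1})$ is a function of $X_{\pi(p)}$, which we take as $\varphi_p$. Every possible transition has probability at least $1/\kappa$, which gives the second inequality in (N).

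Call a particle *sound* if it has state $0$ and positive weight. Sound particles descend only from sound particles. Let $\mathcal S_t$ be the event that there is a sound particle just after mutation $t$. Let $\Omega_t$ be the total weight during time $t$. It is well defined by (S2), and it is nonincreasing in $t$ because $g_p\le1$.

For $s<t$, define $\sigma_j(s,t)$ as the supremum of $\mathbb P(\mathcal S_t)$ over strategies of depth $j$ and width $N$ that start at time $s$. The initial archipelago may be random, with arbitrary weights and with states in $\mathsf X_s$. In part (ii) these strategies may also pool. Set $\sigma_j(t,t)=1$.

Conditioning on an event determined at the start yields another strategy, so $\sigma_j$ also bounds conditional probabilities given the past. Consequently,
$$
\sigma_j(s,u)\le\sigma_j(s,t)\,\sigma_j(t,u)\qquad(s\le t\le u).\tag{5.5}
$$

We may assume that the number of operations is bounded. Indeed, suppressing all selections and poolings after the $K$th changes the run with a probability that vanishes as $K\to\infty$. By inserting idle steps, we may also place the mutations at deterministic positions in the sequence of operations.

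The first lemma says that the top level is of little use while the total weight stays large.

**Lemma 5.1.** *Let $s<t$ and $a\in(0,1)$. Consider a strategy of depth $j\ge1$, started at time $s$, that never pools the whole archipelago. Then*
$$
\mathbb P(\mathcal S_t,\ \Omega_{t-1}>a\Omega_s)\le\frac{2N}a\,\sigma_{j-1}(s,t).
$$

*Proof.* The event is empty if $\Omega_s=0$, so we may condition on $\Omega_s>0$ and normalize to $\Omega_s=1$. In this proof, *member* means a member of the whole archipelago, and a *top selection* is a selection applied to the whole archipelago.

Give each initial member $B$ the label $\lambda(B)=\max\{\Omega(B),1/N\}$. These labels sum to at most $2$. At a top selection, a copy $cB$ receives the label $c\lambda(B)$. All other operations leave the labels unchanged.

At every moment, with $\Omega$ denoting the current total weight,
$$
\lambda(B)\ge\Omega(B)\qquad\text{and}\qquad\lambda(B)\ge\Omega/N .
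$$
The first inequality persists because top selections scale both sides equally, and no other operation increases $\Omega(B)$. For the second, recall that $\Omega$ never increases. At a top selection, (S3) gives either $c\lambda(B)\ge\lambda(B)$ or $c\lambda(B)\ge c\Omega(B)\ge\Omega/N$.

On $\{\Omega_{t-1}>a\}$ all final labels therefore exceed $a/N$. Hence
$$
\mathbb P(\mathcal S_t,\ \Omega_{t-1}>a)
\le\frac Na\,\mathbb E\sum_B\lambda(B)\mathbf 1\{B\text{ contains a sound particle}\},\tag{5.6}
$$
where the sum runs over the members just after mutation $t$.

To bound this expectation, we define a new law $\tilde{\mathbb P}$ under which one member is tagged. The initial tag is drawn proportionally to the labels. Suppose that a top selection occurs while the tagged member $B_i$ has positive weight. We then multiply the conditional law of its outcome by $\sum_{l:J_l=i}c_l$, which is a probability density by (S1). The tag passes to one of the copies of $B_i$, chosen proportionally to $c_l$. All other operations keep their conditional laws given the history. If the tagged member reaches weight zero, we set it aside, as it can never again contain a sound particle.

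Let $\Lambda\le2$ be the sum of the initial labels. Induction on the number of operations gives
$$
\mathbb E\sum_B\lambda(B)f(B)=\tilde{\mathbb E}\big[\Lambda f(\text{tagged member})\big]
$$
for every nonnegative function $f$ of the history and of a member that vanishes on members of weight zero.

Under $\tilde{\mathbb P}$, divide the weights of the tagged member by its label. The result is an archipelago of depth $j-1$ and width $N$ that top selections leave unchanged. It changes only through mutations and through operations inside the tagged member. These have their original conditional laws, and their defining conditions are invariant under scaling. Everything else acts as auxiliary randomness.

The rescaled tagged member therefore follows a strategy of depth $j-1$. The expectation in (5.6) is thus at most $2\sigma_{j-1}(s,t)$. $\square$

The second lemma says that the total weight is unlikely to fall while dead ends are open.

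**Lemma 5.2.** *Let $s<v<\bar v$ and $a\in(0,1)$. Let $h$ be the number of $q\in[\![s+1,v]\!]$ with $v\in I_q$. Every strategy started at time $s$, with or without pooling, satisfies*
$$
\mathbb P\big(\Omega_{v-1}>0,\ \Omega_{\bar v-1}\le a\Omega_{v-1}\big)\le\frac{\kappa^{-h}}{1-a}.
$$

*Proof.* At any moment of a time $t<\bar v$, let $D$ be the weight of the particles whose state is at least $\bar v$. Put
$$
U=1-D/\Omega_{\min(t,v-1)},
$$
with $U=0$ if the denominator vanishes. Then $0\le U\le1$.

Selection and pooling preserve $U$ in conditional expectation. A mutation $q<\bar v$ cannot decrease $D$ or increase the denominator, so it cannot increase $U$.

Now let $q$ be one of the $h$ indices with $v\in I_q$, so that $q\le v<\bar v\le\bar q$. By (5.4), each state before mutation $q$ is either below $q$ or at least $\bar v$. No particle is in state $q$ afterwards, so no weight changes, and the denominator equals $\Omega_{q-1}$ both before and after. Each particle with state below $q$ keeps its state with probability $1/\kappa$, and otherwise moves to $\bar q\ge\bar v$. This mutation therefore multiplies $U$ by $1/\kappa$ in conditional expectation.

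It follows that $\mathbb EU\le\kappa^{-h}$ just before mutation $\bar v$. On the event in the statement, $U\ge1-a$ at that moment. Markov's inequality completes the proof. $\square$

*Proof of part (i).* Put $\delta=\varepsilon/n$, $a=\delta/4$ and $\theta=(1+\delta)/\kappa\le1$. Call an interval *closed* if it contains the block of each of its elements. We prove by induction on $j$ that
$$
\sigma_j(s,t)\le\theta^{|F_j\cap[\![s+1,t]\!]|}
\qquad\text{whenever }[\![s+1,t]\!]\text{ is closed}.\tag{5.7}
$$
The theorem is the case $(j,s,t)=(d,0,n)$, since $(1+\delta)^n\le e^\varepsilon$.

A single particle remains sound with probability $1/\kappa$ at each step, which settles $j=0$. Let $j\ge1$, and suppose that $F_j$ meets the interval, since otherwise there is nothing to prove.

Let $v_1<\dots<v_r$ be the leaves of $F_j$ in the interval, that is, the nodes $v$ with $F_j\cap I_v=\{v\}$. Their blocks are disjoint. Put $s_0=s$ and $s_i=\bar v_i\le t$.

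The block of any $q\in F_j\cap[\![s+1,t]\!]$ contains one of these leaves, and hence contains the first leaf $v_i\ge q$. Conversely, all ancestors of a leaf belong to $F_j$. So $F_j\cap[\![s+1,t]\!]$ is the disjoint union of the sets
$$
\{q\in[\![s_{i-1}+1,v_i]\!]:v_i\in I_q\},\qquad i=1,\dots,r .
$$
Their sizes $h_i$ satisfy $1\le h_i\le k$. By (5.5), it suffices to show that $\sigma_j(s_{i-1},s_i)\le\theta^{h_i}$.

Fix $i$ and write $v=v_i$ and $h=h_i$. Since $v\in F_j$, we have $b+1\le|F_{j-1}\cap I_v|\le n$. In particular $\bar v>v$. The induction hypothesis gives
$$
\sigma_{j-1}(v-1,\bar v)\le\theta^{b+1}\le e\kappa^{-b-1}.
$$
Apply Lemma 5.1 from time $v-1$ and use the assumption on $N$:
$$
\mathbb P\big(\mathcal S_{\bar v},\ \Omega_{\bar v-1}>a\Omega_{v-1}\big)
\le\frac{8eN}\delta\kappa^{-b-1}
\le\frac{2\delta}3\kappa^{-k}.\tag{5.8}
$$
The event $\mathcal S_{\bar v}$ implies $\Omega_{v-1}>0$. Lemma 5.2, applied from time $s_{i-1}$, bounds the probability of the rest of $\mathcal S_{\bar v}$ by $\kappa^{-h}/(1-a)\le(1+\delta/3)\kappa^{-h}$. Adding the two bounds gives
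$$
\sigma_j(s_{i-1},s_i)\le(1+\delta)\kappa^{-h}\le\theta^h .
$$
This proves (5.7).

*Proof of part (ii).* Only the bound $\frac{2\delta}3\kappa^{-k}$ in (5.8) needs a new argument. Now write $s=v-1$ and $t=\bar v$, and normalize to $\Omega_s=1$. We split the event in (5.8) according to the last time $u\in[\![s,t-1]\!]$ at which the whole archipelago is pooled.

If there is no such time, apply Lemma 5.1 to the strategy that, from its first attempt at such a pooling onwards, only mutates. This case contributes at most $(2N/a)\theta^{b+1}$.

If the last such time is $u$, then just after that pooling there is a sound particle of weight at least $\Omega_u/N>a/N$. The total sound weight, multiplied by $\kappa$ at each mutation, is a nonnegative martingale starting from at most one. By the maximal inequality, the sound weight exceeds $a/N$ at some moment of time $u$ with probability at most $(N/a)\kappa^{-(u-s)}$.

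From time $u+1$ onwards the whole archipelago is not pooled. If $u+1<t$, we also have $\Omega_{t-1}>a\Omega_{u+1}$. Given the past, Lemma 5.1 bounds the probability of the remaining requirements by $(2N/a)\sigma_{j-1}(u+1,t)$. This bound is trivial if $u+1=t$.

The interval $[\![u+2,t]\!]$ is closed, so the induction hypothesis yields
$$
\kappa^{-(u-s)}\sigma_{j-1}(u+1,t)\le\theta^{|F_{j-1}\cap I_v|-1}\le\theta^b\le e\kappa^{-b}.
$$
Summing over all cases, the probability in (5.8) is at most
$$
\frac{2N}a\Big(1+\frac{nN}a\Big)e\kappa^{-b}
\le\frac{64e\,nN^2}{\delta^2}\kappa^{-b}
\le\frac{2\delta}3\kappa^{-k}.
$$
The rest of the induction is unchanged. $\square$

### 5.4. Proof of Corollary 3.4

Take $\varepsilon=1/4$. With $b=b_d$ and $N=\lceil4en\kappa^{b_d+1}\rceil\le12n\kappa^{b_d+1}$, Theorem 3.2 gives relative variance at most $e^{1/4}-1<1/3$.

The lower bound is trivial if $b_d=1$. Otherwise take $b=b_d-1$, so that $F_d\ne\varnothing$, and let $\tau=0$. If $N\le\kappa^{b_d-k}/(528n^2)$, Theorem 3.3(i) gives
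$$
\mathbb E\big[(\hat Z/Z-1)^2\big]\ge\mathbb P(\hat Z=0)\ge1-e^{1/4}/2>1/3 .\qquad\square
$$

### 5.5. Proof of Theorem 3.5

Choose nodes $q_1<\dots<q_k$, each the parent of the next. At step $q_i$ the chain draws and stores an independent bit $\beta_i$, equal to one with probability $1/\kappa$. It does not move at other steps. Let $g_t=\prod_{i:\,\bar q_i\le t}\beta_i$, and multiply $g_n$ by a parameter $z\in\{1,2\}$. Then $Z=z\kappa^{-k}$.

On paths with positive potentials before step $p$, $H_{p-1}$ depends only on the bits with $q_i<p\le\bar q_i$. These are drawn by time $\pi(p)$. Every possible transition has probability at least $1/\kappa$, so both models satisfy (N).

Whenever a call creates a state of time $q_k$, examine its bits in the order $\beta_k,\beta_{k-1},\dots$, stopping at the first zero. Call the state a *success* if there is no zero. For any other state, the examination determines the potentials of the state and of all its descendants, and these do not depend on $z$. All potentials before time $q_k$ equal one. The runs for $z=1$ and $z=2$ can therefore be coupled so that they agree until the first success.

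Given all examinations and all observations so far, the unexamined bits remain independent with their original law. Before the first success, each examined bit is either zero or has an examined zero earlier on its ancestral line. A new state of time $q_k$ thus either carries an examined zero, or carries no examined bit at all. Its conditional probability of success is at most $\kappa^{-k}$.

The two output laws are consequently within $T\kappa^{-k}$ in total variation. The sets of acceptable outputs for $z=1$ and $z=2$ are disjoint, so $T\kappa^{-k}\ge1/3$. $\square$

### 5.6. Proofs of Corollaries 4.1–4.3

For Corollary 4.1, part (i) is Theorem 3.1 with $k=d+1$. For part (ii), take $b=r$. Each round of pruning deletes exactly the current leaves, so $F_d$ consists of the $t$ roots. Now apply Theorem 3.3 with $\varepsilon=1$.

For Corollary 4.2, the leaves of $F_j$ have disjoint blocks, each containing at least $b+1$ elements of $F_{j-1}$. Every element of $F_j$ lies on the path from a root to one of these leaves. Hence $|F_j|\le k|F_{j-1}|/(b+1)$, which gives $b_d\le kn^{1/d}$. Conversely, take the largest complete $r$-ary tree with $d+1$ generations and at most $n$ nodes, and add isolated nodes. Then $b_d>r\sim n^{1/d}$. Corollary 3.4 gives both bounds on $\log N_d$.

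For Corollary 4.3, each round deletes the lowest $\lfloor\log_2(b+1)\rfloor$ remaining generations, so $b_d=2^{\lceil k/d\rceil}-1$. Apply Corollary 3.4 for the first assertion. The second follows from Theorem 3.1 with $\varepsilon=1/4$, since $8^k=(n+1)^3$. $\square$

### 5.7. Proof of Corollary 4.4

Let $\mu=\mathbb E\xi<1$, and let $S$ be the size of one tree. Then $n/t\to1/(1-\mu)$ almost surely. A tree has more than $h$ generations with probability at most $\mu^h$. Hence $k=O(\log t)$ with probability tending to one, and Theorem 3.1 gives the last assertion.

We use the following fact [8, Theorem 3.3.1]. If the i.i.d. increments of a random walk have positive mean and their negative part has a finite moment of order $r\ge1$, then the first passage time above zero has a finite moment of order $r$. The size $S$ is such a passage time for the increments $1-\xi$. So $\mathbb ES^r<\infty$ for $1\le r<\alpha$.

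Let $\rho_j$ be the probability that the root of one tree belongs to $F_j$. We claim that, as $b\to\infty$,
$$
\rho_j=b^{-A_j+o(1)},\qquad A_0=0,\quad A_{j+1}=\alpha(1+A_j).
$$
This is clear for $j=0$. Assume it for $j$. Whether a node belongs to $F_j$ depends only on its own subtree.

Suppose that the root has more than $4b/\rho_j$ children. By Chebyshev's inequality, with conditional probability at least $1/2$, more than $b$ of them belong to $F_j$. The root then belongs to $F_{j+1}$. Hence $\rho_{j+1}\ge c(b/\rho_j)^{-\alpha}$ for some $c>0$.

For the upper bound, put $h=\lceil\log^2b\rceil$, $l=\lceil b/h\rceil$ and $m=\lfloor l/(e^2\rho_j)\rfloor$. Suppose that the root is in $F_{j+1}$ and that the tree has at most $h$ generations. Then $F_j$ has at least $l$ leaves in the tree, and their subtrees are disjoint.

In the depth-first order of an infinite Galton–Watson forest, the subtree at a given position is independent of the offspring numbers at earlier positions. So $l$ given positions have disjoint subtrees and all lie in $F_j$ with probability at most $\rho_j^l$. It follows that
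$$
\rho_{j+1}\le\mu^h+\binom ml\rho_j^l+\mathbb P(S>m)
\le\mu^h+e^{-l}+m^{-r}\,\mathbb ES^r .
$$
The first two terms decay faster than any power of $b$. Since $r<\alpha$ is arbitrary, the claim follows.

The set $F_d$ of the whole forest is empty with probability $(1-\rho_d)^t$, and it decreases with $b$. Therefore $\log b_d/\log t\to1/A_d$ in probability, where $A_d=\alpha+\dots+\alpha^d$. Corollary 3.4 completes the proof. $\square$
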